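# Bounding powers of symplectic matrices by eigenvalues and by the distance to instability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove Kreiss-type theorems for complex symplectic matrices in which the dimension does not appear. The powers of a symplectic matrix $A$ are bounded explicitly in terms of the set of angles $\theta$ for which $e^{\theta J}A$ has an eigenvalue off the unit circle. This bound is finite whenever $A$ is power bounded. It gives the sharp estimate $\|A^k\|_2\le\cot(r/2)$ when the symplectic distance to instability, measured by the spectral norm in the tangent space, is $r>0$. A symplectic perturbation of size $\varepsilon<r$ changes the canonical conserved quadratic form by at most the factor $(r+\varepsilon)/(r-\varepsilon)$. For integrators that split a positive definite quadratic Hamiltonian into positive semidefinite parts, we obtain sharp bounds on the total action that depend only on the step size and the set of unstable step sizes. As a by-product, if the spectrum of a self-adjoint operator consists of two parts at distance $\gamma$, then a self-adjoint perturbation of norm below $\gamma/2$ turns their spectral subspaces by less than $\pi/4$.

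**Key words.** Symplectic matrix, distance to instability, Kreiss matrix theorem, splitting methods, subspace perturbation.

**AMS subject classifications.** 15A18, 15A45, 47A55, 65M12, 65P10

## 1. Introduction

The stability of an iteration $x_{k+1}=Ax_k$ in $\mathbb C^n$ is measured by
$$p(A)=\sup_{k\ge0}\|A^k\|,$$
where $\|\cdot\|$ is the spectral norm. The eigenvalues of $A$ give no upper bound for this number. The pseudospectral radii $\rho_\varepsilon(A)$ do, through the Kreiss matrix theorem [Kr62, Sp91]:
$$p(A)\le e\,n\,\sup_{\varepsilon>0}\frac{\rho_\varepsilon(A)-1}{\varepsilon}.$$
Growth with $n$ cannot be avoided here [STW03], which is a serious drawback for discretized partial differential equations. A refinement for $J$-selfadjoint matrices is given in [NN26].

This paper concerns symplectic matrices, for which $n=2d$ and
$$A^*JA=J,\qquad J=\begin{pmatrix}0&I_d\\-I_d&0\end{pmatrix}.$$
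We call a matrix *unstable* if it has an eigenvalue off the unit circle. Guglielmi, Kressner and Lubich [GKL14] use symplectic pseudospectra to compute the distance to instability, and they propose it as a stability certificate for symplectic integrators. We work with
$$r(A)=\inf\{\|\Omega\|:\ \Omega\text{ Hamiltonian},\ e^\Omega A\text{ unstable}\}. \tag{1.1}$$
The distances of [GKL14] are its Frobenius-norm version $r_F(A)$ and the Frobenius distance $r_{\rm amb}(A)$ from $A$ to the unstable symplectic matrices. These definitions refer to eigenvalues only, which leaves two questions.

(I) *Does the distance to instability bound the powers of $A$, uniformly in the dimension?*

(II) *How much can stability deteriorate under a perturbation that is smaller than this distance?*

The answer to (I) is positive, and a single curve of perturbations suffices. For every symplectic $A$ we prove
$$p(A)\le\exp\Big(\frac12\int_{U(A)}\frac{d\theta}{\sin\theta}\Big),\qquad U(A)=\{\theta\in(0,\pi):\ e^{\theta J}A\text{ unstable}\}. \tag{1.2}$$
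The right-hand side is finite exactly when $A$ is power bounded. If $r(A)>0$, we deduce
$$p(A)\le\cot\frac{r(A)}2\le\coth\frac{r_F(A)}{\sqrt8}. \tag{1.3}$$
The first inequality is attained for every possible value of $r(A)$. Neither $n$ nor $\|A\|$ enters. Question (II) is answered by Theorem 4.1, which also covers perturbations that are not symplectic.

The qualitative theory is due to Krein, Gelfand and Lidskii; see [YS75], and [GS06] for numerical criteria. It has Hilbert space versions [DK74, LMM97], but we know of no earlier bound of the form (1.2) or (1.3).

Several tools come from other areas. The logarithmic representation in Section 2 is the one behind trace formulas and Borg-type theorems [GeS96, CG02]. Complex rotation angles and the volume argument in Section 3.4 come from Kotani theory and the study of cocycles [KS88, AK15, Sa15, Xu19]. The averaging in Section 4 is modelled on Rudin's proof of the edge-of-the-wedge theorem [Ru71]. The closest predecessor of Theorem 4.1 is [AMT10], on $J$-selfadjoint perturbations of self-adjoint operators.

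Section 2 treats analytic families of symplectic matrices. Sections 3 and 4 answer (I) and (II). Section 5 applies the results to symplectic integrators and to the subspace perturbation problem of [KMM03].

We set $\Sigma=-iJ$ and $[x,y]=x^*\Sigma y$. Then $\Sigma=\Sigma^*=\Sigma^{-1}$, and the symplectic matrices are the isometries of $[\cdot,\cdot]$. For vectors and subspaces, the words positive, negative and isotropic refer to this form. The Hamiltonian matrices are the matrices $JX$ with $X$ hermitian. For arbitrary $X$ we write $X=\operatorname{Re}X+i\operatorname{Im}X$ with hermitian parts. Along solutions of $\dot z=JXz$,
$$\frac d{dt}[z,z]=-2z^*(\operatorname{Im}X)z. \tag{1.4}$$

A *symmetrizer* of $A$ is a hermitian positive definite symplectic matrix $G$ with $A^*GA=G$. Its eigenvalues come in reciprocal pairs, $G^{1/2}$ is symplectic, and $G^{1/2}AG^{-1/2}$ is unitary. Hence $p(A)\le\|G\|$. We write $\|\cdot\|_G$ for the operator norm induced by $(x^*Gx)^{1/2}$.

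To a positive subspace $E$ of dimension $d$, with basis matrix $V$, we attach
$$G_E=2\Sigma V(V^*\Sigma V)^{-1}V^*\Sigma-\Sigma. \tag{1.5}$$
Thus $\Sigma G_E$ equals $I$ on $E$ and $-I$ on its $\Sigma$-orthogonal complement. Every hermitian positive definite symplectic matrix arises in this way, and $G_E$ is a symmetrizer of $A$ if and only if $AE=E$.

The following facts belong to Krein's theory. We include short proofs.

**Lemma 1.1.** *A symplectic matrix $A$ has $r(A)>0$ if and only if it has no isotropic eigenvector. It is then called strongly stable, and the following statements hold.*

1. *$A$ is diagonalizable with definite eigenspaces. Let $E_\pm(A)$ be the sums of the positive and of the negative eigenspaces. Then $E_+(A)$ is the only positive invariant subspace of dimension $d$, so $A$ has a unique symmetrizer $G(A)$.*
2. *Let $g(A)$ be the smallest arc distance between a positive-type and a negative-type eigenvalue. Then $r(A)\le g(A)/2\le\pi/2$, and $e^\Omega A$ is strongly stable for every Hamiltonian $\Omega$ with $\|\Omega\|<r(A)$.*
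3. *If $A$ is also unitary, then $r(A)=g(A)/2$.*

*Proof.* An eigenvector is isotropic if its eigenvalue is off the circle or if it starts a nontrivial Jordan chain. Having no isotropic eigenvector is an open condition, so it implies $r(A)>0$. It also implies statement 1, since distinct eigenspaces are $\Sigma$-orthogonal. Conversely, let $Ay=\lambda y$ with $y$ isotropic and of unit length. Then $\Omega=yy^*-\Sigma yy^*\Sigma$ is Hamiltonian and $e^{t\Omega}Ay=e^t\lambda y$, so $r(A)=0$.

The exponential is a local diffeomorphism at $\Omega$ if $\|\Omega\|<\pi$. Hence $e^\Omega A$ is strongly stable for $\|\Omega\|<\min\{r(A),\pi\}$. As long as $e^{\theta J}A$ is strongly stable, its eigenvalues move with angular velocities $\|y\|^2/[y,y]$, where $y$ is a corresponding eigenvector. These are at least $1$ for positive type and at most $-1$ for negative type. If $r(A)>g(A)/2$, opposite types would therefore meet for some $|\theta|\le g(A)/2$, a contradiction. This proves statement 2.

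Let $A$ be unitary, $\|\Omega\|=\varepsilon<g(A)/2$, and $B_t=e^{t\Omega}A$. Suppose that $B_t$ is strongly stable for $0\le t<t_0\le1$. For $t\le t_0$, let $B_tx=\lambda x$ with $\|x\|=1$, so that $|\lambda|=1$. The flow of $\Omega$ moves normalized vectors on the unit sphere with speed at most $\varepsilon$. Thus $\operatorname{Re}(\bar\lambda x^*Ax)\ge\cos\varepsilon$, and $\lambda$ is within arc distance $\varepsilon$ of an eigenvalue of $A$.

The spectrum of $B_t$ therefore stays split into two groups. Their spectral subspaces are continuous in $t$, complementary and $\Sigma$-orthogonal. Hence they are nondegenerate and remain definite. So $B_{t_0}$ is strongly stable, and continuation to $t=1$ gives statement 3. ∎

## 2. Positive families of symplectic matrices

We call an invertible matrix $B$ *dissipative* if $[Bx,Bx]<[x,x]$ for all $x\ne0$.

**Lemma 2.1.** *A dissipative matrix has no eigenvalue on the unit circle. Its spectral subspaces $E_{\rm in}$ and $E_{\rm out}$ for the interior and the exterior of the circle are its only positive and negative invariant subspaces of dimension $d$, respectively. With the corresponding spectral projectors,*
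$$M=\Sigma(P_{\rm in}-P_{\rm out})\quad\text{satisfies}\quad\operatorname{Re}M\succ0. \tag{2.1}$$

*Proof.* An eigenpair satisfies $|\lambda|^2[x,x]<[x,x]$. This excludes $|\lambda|=1$. It also shows that positive invariant subspaces lie in $E_{\rm in}$ and negative ones in $E_{\rm out}$.

For $0\ne x\in E_{\rm in}$, the numbers $[B^kx,B^kx]$ decrease strictly to zero, so $[x,x]>0$. Negative powers show in the same way that $E_{\rm out}$ is negative. Both dimensions are therefore $d$. Finally,
$$\operatorname{Re}x^*Mx=[P_{\rm in}x,P_{\rm in}x]-[P_{\rm out}x,P_{\rm out}x].\qquad∎$$

A *positive family* is an entire matrix function $A(s)$ that is symplectic for real $s$ and dissipative for $\operatorname{Im}s>0$. The matrix $M(s)$ of (2.1) is then holomorphic in the upper half-plane. We fix $G_0\succ0$ and take the principal logarithm
$$L(s)=\log\big(G_0^{-1/2}M(s)G_0^{-1/2}\big).$$
The next result says that only unstable parameters contribute to the variation of $L$, and that their contribution is bounded independently of $n$.

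**Theorem 2.2.** *Let $A(s)$ be a positive family and $U=\{t\in\mathbb R: A(t)\text{ unstable}\}$. The boundary values $\Xi(t)=\operatorname{Im}L(t+i0)$ exist and satisfy $\|\Xi(t)\|\le\pi/2$ almost everywhere, and they vanish almost everywhere outside $U$. For $s,s_0$ in the upper half-plane,*
$$L(s)-L(s_0)=\frac1\pi\int_U\Big(\frac1{t-s}-\frac1{t-s_0}\Big)\Xi(t)\,dt. \tag{2.2}$$
*If $s$ is real and $L(s+iy)$ has a hermitian limit of norm at most $\ell$ as $y\downarrow0$, then $A(s)$ has a symmetrizer $G$ with*
$$e^{-\ell}G_0\preceq G\preceq e^\ell G_0,\qquad\text{and hence}\qquad\sup_k\|A(s)^k\|_{G_0}\le e^\ell. \tag{2.3}$$

*Proof.* The formula
$$\log W=\int_0^\infty\big((1+t)^{-1}I-(W+tI)^{-1}\big)\,dt$$
shows that $\pm\operatorname{Im}W\succ0$ implies $\pm\operatorname{Im}\log W\succeq0$. We apply this to $W=\pm iG_0^{-1/2}MG_0^{-1/2}$, whose logarithm is $L\pm\frac{i\pi}2I$. This gives $\|\operatorname{Im}L\|\le\pi/2$. The bounded harmonic function $\operatorname{Im}L$ is the Poisson integral of its boundary values, which yields (2.2) with the integral taken over $\mathbb R$.

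Outside a discrete set of parameters, the distinct eigenvalues of $A(s)$ and their spectral projectors $P_j(s)$ are locally holomorphic [Ka76, Ch. II, §1]. Let $t\notin U$ be a real point outside that set. In the upper half of a small disk around $t$, no eigenvalue meets the unit circle. There we have
$$M(s)=\Sigma\sum_j\pm P_j(s)$$
with fixed signs, so $M$ extends continuously to $t$.

All eigenvalues of $A(t)$ have modulus one, so its root subspaces are mutually $\Sigma$-orthogonal. Thus each $\Sigma P_j(t)$ is hermitian, and so is $M(t)$. Moreover, $M(t)\succeq0$ by (2.1), and $(\Sigma M(t))^2=I$. Therefore $M(t)\succ0$ and $\Xi(t)=0$. This proves (2.2).

Under the last assumption, $M(s+iy)$ tends to a hermitian matrix $G$ that satisfies the bounds in (2.3). Each $\Sigma M(s+iy)$ is an involution commuting with $A(s+iy)$. In the limit we get $G\Sigma G=\Sigma$ and $A(s)^*GA(s)=G$. ∎

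## 3. Power bounds

### 3.1. The unstable angles

**Theorem 3.1.** *A symplectic matrix $A$ is power bounded if and only if*
$$\ell=\frac12\int_{U(A)}\frac{d\theta}{\sin\theta}<\infty.$$
*In that case it has a symmetrizer $G$ with $p(A)\le\|G\|\le e^\ell$.*

*Proof.* Let $\ell<\infty$. By (1.4),
$$A(s)=e^{sJ/2}Ae^{sJ/2}$$
is a positive family, and $A(s)$ is similar to $e^{sJ}A$. We take $G_0=I$. Since $e^{\pi J/2}=i\Sigma$, we have $A(s+\pi)=-\Sigma A(s)\Sigma$. Consequently
$$M(s+\pi)=M(s)^{-1},\qquad L(s+\pi)=-L(s),\qquad\Xi(t+\pi)=-\Xi(t).$$
We use (2.2) with $s_0=s+\pi$ and the expansion
$$\sum_{k\in\mathbb Z}(-1)^k\Big(\frac1{u+k\pi}-\frac1{u+(k-1)\pi}\Big)=\frac2{\sin u}.$$
The result is
$$L(s)=\frac1\pi\int_{U(A)}\frac{\Xi(\theta)}{\sin(\theta-s)}\,d\theta.$$
Now $|\sin(\theta-iy)|\ge\sin\theta$. By dominated convergence, $L(iy)$ tends to a hermitian matrix of norm at most $\ell$, and Theorem 2.2 provides $G$.

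Conversely, let $A$ be power bounded. By the symmetry of its spectrum, all eigenvalues are unimodular, and hence semisimple. Let $\lambda$ be one of them, with eigenspace $\mathcal E$ and spectral projector $P$. On the spectral subspace of $e^{\theta J}A$ that continues $\mathcal E$, the operator $(e^{\theta J}A-\lambda I)/(i\theta\lambda)$ tends to $T_0=P\Sigma|_{\mathcal E}$ as $\theta\to0$ [Ka76, Ch. II, §2.3].

We have $[x,T_0x]=\|x\|^2$ on $\mathcal E$. So $T_0$ has real nonzero eigenvalues, and its spectral subspaces for the two signs are definite. These subspaces persist for small $\theta$. Thus $\mathbb C^n$ is a sum of definite invariant subspaces of $e^{\theta J}A$, and this matrix is not unstable. Since $e^{\pi J}=-I$, the set $U(A)$ stays away from $0$ and $\pi$. ∎

Theorem 3.1 requires no optimization over perturbations. If $A$ is real, then so are all the test matrices $e^{\theta J}A$.

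### 3.2. Stability distances

**Theorem 3.2.** *Let $A$ be strongly stable, and write $p,r,g$ for $p(A),r(A),g(A)$. Then*
$$p\le\|G(A)\|\le\cot\frac r2\le\min\Big\{\coth\frac{r_F(A)}{\sqrt8},\ 1+\frac{\sqrt8\,\|A\|}{r_{\rm amb}(A)}\Big\}, \tag{3.1}$$
*and*
$$\frac g{2p^2}\le r\le\min\Big\{\frac g2,\frac2p\Big\}. \tag{3.2}$$

*Proof.* We have $U(A)\subset[r,\pi-r]$ and
$$\frac12\int_r^{\pi-r}\frac{d\theta}{\sin\theta}=\log\cot\frac r2.$$
Theorem 3.1 and the uniqueness of the symmetrizer give the first two inequalities in (3.1).

The third is trivial for $r=\pi/2$. Otherwise take $r<\varepsilon<\pi/2$ and a Hamiltonian $\Omega$ with $\|\Omega\|\le\varepsilon$ such that $e^\Omega Ay=\lambda y$, where $y\ne0$ and $|\lambda|\ne1$. Write $\tanh(\Omega/2)=JX$. The power series shows that $X$ is hermitian and $\|X\|\le\tau:=\tan(\varepsilon/2)<1$. Moreover,
$$e^\Omega=(I+JX)(I-JX)^{-1}.$$
Let $w=(I-JX)^{-1}Ay$ and $X'=\Pi X\Pi$, where $\Pi$ is the orthogonal projector onto $\operatorname{span}\{w,Xw\}$. Then $X'w=Xw$. Hence the symplectic matrix $C=(I+JX')(I-JX')^{-1}$ also satisfies $CAy=\lambda y$. The matrices $\log C=2\operatorname{artanh}(JX')$ and $C-I$ have rank at most two, so
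$$r_F(A)\le\sqrt8\operatorname{artanh}\tau,\qquad r_{\rm amb}(A)\le\sqrt8\,\|A\|\frac\tau{1-\tau}.$$
Letting $\varepsilon\downarrow r$ completes the proof of (3.1).

The upper bound in (3.2) follows from (3.1) and Lemma 1.1. For the lower bound put $G=G(A)$ and $\hat A=G^{1/2}AG^{-1/2}$. This similarity increases the norm of a perturbation by at most the factor $\|G\|$. Therefore
$$r\ge\frac{r(\hat A)}{\|G\|}=\frac g{2\|G\|}.$$
If $x=\sum_jx_j$ is the decomposition into eigenspaces of $A$, then
$$x^*Gx=\sum_j\big|[x_j,x_j]\big|\le\sum_j\|x_j\|^2=\lim_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\|A^kx\|^2\le p^2\|x\|^2.$$
Thus $\|G\|\le p^2$. ∎

By (3.2), a family of strongly stable matrices of arbitrary orders stays uniformly away from instability if and only if it is uniformly power bounded and its gaps $g$ are bounded below.

### 3.3. Illustrative example

Let $0<\varrho\le\pi/2$, $\sigma=\cot(\varrho/2)$, $D=\operatorname{diag}(\sigma,1/\sigma)$ and $A=JD$. Then $A^2=-I$, so $p(A)=\sigma$.

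If $e^\Omega A$ is unstable, it has an isotropic eigenvector. In $\mathbb C^2$ this can be taken to be a real unit vector $x$. The angle between the lines through $x$ and $Ax$ is then at most $\|\Omega\|$. Since $D^2+I=(\sigma+\sigma^{-1})D$, the sine of this angle is
$$\frac{x^TDx}{\|Dx\|}=\frac{\|Dx\|^2+1}{(\sigma+\sigma^{-1})\|Dx\|}\ge\frac2{\sigma+\sigma^{-1}}=\sin\varrho.$$
Hence $r(A)\ge\varrho$, and (3.1) forces $r(A)=\varrho$. So (1.2) and the first inequality in (1.3) hold with equality.

### 3.4. An exact formula

Weighting the unstable angles by their growth rates turns the estimate into an identity. With the eigenvalues $\lambda_j(s)$ of $e^{sJ}A$, put
$$\eta(s)=\sum_{j=1}^n\max\{0,\log|\lambda_j(s)|\}.$$

**Theorem 3.3.** *For every symplectic matrix $A$,*
$$\min\{\operatorname{tr}G-n:\ G\text{ a symmetrizer of }A\}=\frac2\pi\int_0^\pi\frac{\eta(\theta)}{\sin^2\theta}\,d\theta, \tag{3.3}$$
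*where the minimum of the empty set is $\infty$. The number $p(A)$ exceeds the right-hand side by at most $2$.*

*Proof.* Fix $y>0$ and let $B=e^{iyJ}A=e^{-y\Sigma}A$. Let $V$ be a basis matrix of its subspace $E_{\rm in}$, with $BV=VT$. Put $V_t=e^{-t\Sigma}AV$ for $0\le t\le y$.

The matrix $V_t^*\Sigma V_t$ has derivative $-2V_t^*V_t$. It decreases from $V^*\Sigma V$ to $T^*V^*\Sigma VT\succ0$, so the range $E_t$ of $V_t$ is positive. Differentiating $\log\det(V_t^*\Sigma V_t)$, and using (1.5) and $|\det B|=1$, we obtain
$$2\eta(iy)=-2\log|\det T|=\int_0^y\operatorname{tr}G_{E_t}\,dt. \tag{3.4}$$

In particular $\eta(iy)\ge dy$. Applying this to $e^{\theta J}A$ shows that $\eta(s)-d\operatorname{Im}s\ge0$ in the upper half-plane. This function is also bounded above by $d\log\|A\|$. It is harmonic by Lemma 2.1, continuous up to the real axis, and $\pi$-periodic. The Poisson formula and monotone convergence give
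$$m:=\lim_{y\downarrow0}\frac{2\eta(iy)}y=n+\frac2\pi\int_{\mathbb R}\frac{\eta(t)}{t^2}\,dt=n+\frac2\pi\int_0^\pi\frac{\eta(\theta)}{\sin^2\theta}\,d\theta.$$

Suppose that $m<\infty$. For each $y$, (3.4) provides $t\in[0,y]$ with $\operatorname{tr}G_{E_t}=2\eta(iy)/y$. These matrices and their inverses are bounded as $y\downarrow0$. A subsequence therefore converges to some $G_E$ of trace $m$. Since $E_t$ is invariant under $e^{-t\Sigma}Ae^{-(y-t)\Sigma}$, the limit $E$ is invariant under $A$. So $G_E$ is a symmetrizer.

Now let $G$ be any symmetrizer. Then $G^{1/2}BG^{-1/2}$ is the product of $e^{-yG\Sigma}$ and a unitary matrix. The logarithms of its singular values are, up to $O(y^2)$, the eigenvalues of $-y\operatorname{Re}(G\Sigma)$. The matrix $\operatorname{Re}(G\Sigma)$ has trace zero and trace norm at most $\operatorname{tr}G$. Weyl's inequality between eigenvalues and singular values gives
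$$\eta(iy)\le\tfrac y2\operatorname{tr}G+O(y^2).$$
Hence $m\le\operatorname{tr}G$, which proves (3.3).

The last assertion follows from $\|G\|\le\operatorname{tr}G-(n-2)$. ∎

## 4. Perturbations within the distance to instability

Let $A$ be strongly stable and $G=G(A)$. The subspaces $E_\pm=E_\pm(A)$ are $G$-orthogonal, and $[x,x]=\pm x^*Gx$ on them. The positive subspaces of dimension $d$ are therefore the graphs of the maps $K:E_+\to E_-$ with $\|K\|_G<1$.

Although $r(A)$ is defined through Hamiltonian perturbations, it controls arbitrary ones.

**Theorem 4.1.** *Let $r=r(A)>0$. On the ball $\{Z\in\mathbb C^{n\times n}:\|Z\|<r\}$ there is a holomorphic function $K(Z):E_+\to E_-$ whose graph is invariant under $e^ZA$ and which satisfies*
$$\|K(Z)\|_G\le\frac{\|Z\|}r. \tag{4.1}$$
*If $\Omega$ is Hamiltonian and $\|\Omega\|=\varepsilon<r$, then the graph of $K(\Omega)$ is $E_+(e^\Omega A)$, and*
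$$\frac{r-\varepsilon}{r+\varepsilon}\,G(A)\preceq G(e^\Omega A)\preceq\frac{r+\varepsilon}{r-\varepsilon}\,G(A). \tag{4.2}$$

*Proof.* The matrix $e^{JX}A$ has exactly one positive invariant subspace of dimension $d$ in each of the following cases.

- If $\operatorname{Im}X\succ0$, the matrix is dissipative by (1.4), and Lemma 2.1 applies.
- If $\operatorname{Im}X\prec0$, the same argument applies to its inverse.
- If $X$ is hermitian and $\|X\|<r$, Lemma 1.1 applies.

Let $F(X)$ be the map whose graph is this subspace, so that $\|F(X)\|_G<1$. In each case the subspace is a spectral subspace. It therefore continues holomorphically, as a positive invariant subspace, to all nearby complex $X$. By uniqueness, the continuation agrees with $F$ wherever $F$ is defined.

Consider the Cayley map
$$\xi(Y)=r(Y-I)(Y+I)^{-1}.$$
It takes $\mathcal D=\{Y:\operatorname{Re}Y\succ0\}$ biholomorphically onto the ball $\|X\|<r$, and hermitian matrices correspond to hermitian matrices. Wherever it is defined,
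$$\operatorname{Im}\xi(Y)=2r\,(Y+I)^{-1}(\operatorname{Im}Y)(Y+I)^{-*}.$$
For $Y\in\mathcal D$ and real $t\ne0$, the matrix $\operatorname{Im}(itY)=t\operatorname{Re}Y$ is definite. We may thus define
$$\widehat F(Y)=\frac1\pi\int_{\mathbb R}F\big(\xi(itY)\big)\,\frac{dt}{1+t^2}.$$
This function is holomorphic on $\mathcal D$, and $\|\widehat F(Y)\|_G\le1$.

Let $Y$ be hermitian positive definite. For $z\in\mathbb C\setminus(-\infty,0]$, the matrix $\xi(zY)$ belongs to one of the three cases above. So $z\mapsto F(\xi(zY))$ is bounded and holomorphic on this slit plane. The Poisson formula for the right half-plane, evaluated at $z=1$, gives
$$\widehat F(Y)=F(\xi(Y)).$$

Invariance of the graph of $\widehat F(Y)$ under $e^{J\xi(Y)}A$ is an equation that is holomorphic in $Y$. We have just shown that it holds for all hermitian $Y\in\mathcal D$. By the identity theorem it holds on $\mathcal D$.

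We set $K(Z)=\widehat F(\xi^{-1}(J^{-1}Z))$. Then $K(0)=F(0)=0$, and the Schwarz lemma along complex lines through $0$ gives (4.1).

For Hamiltonian $\Omega$, the graph of $K(\Omega)$ is $E_+(e^\Omega A)$ by construction. Choose $G$-orthonormal bases of $E_\pm$ in which $K(\Omega)$ is diagonal, with entries $k_j\in[0,\varepsilon/r]$. In these bases the form $G(A)$ is the identity. By (1.5), the form $G(e^\Omega A)$ consists of the blocks
$$\frac1{1-k_j^2}\begin{pmatrix}1+k_j^2&-2k_j\\-2k_j&1+k_j^2\end{pmatrix}.$$
Their eigenvalues are $(1\pm k_j)/(1\mp k_j)$, which proves (4.2). ∎

This yields stability for products of varying matrices.

**Corollary 4.2.** *Let $A_1,A_2,\dots$ be symplectic with $r(A_j)\ge r>0$. Suppose that $A_{j+1}=e^{\Omega_j}A_j$, where $\Omega_j$ is Hamiltonian and $\|\Omega_j\|=\varepsilon_j<r$. Then*
$$\|A_k\cdots A_1\|\le\cot\frac r2\ \prod_{j=1}^{k-1}\Big(\frac{r+\varepsilon_j}{r-\varepsilon_j}\Big)^{1/2}.$$

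*Proof.* Each $A_j$ preserves the norm defined by $G(A_j)$. By (4.2), passing to the next norm costs at most the $j$th factor of the product. By (3.1), each of the two comparisons with the Euclidean norm costs at most $\cot(r/2)^{1/2}$. ∎

## 5. Some applications

### 5.1. Stability of symplectic integrators

In [GKL14], a numerical propagator $B=e^\Omega A$ is viewed as a perturbation of the exact linearized flow $A$. Its eigenvalues stay on the circle if the local error $\varepsilon=\|\Omega\|$ is below $r=r(A)$. Under the same condition, (4.2) gives
$$\sup_k\|B^k\|_{G(A)}\le\frac{r+\varepsilon}{r-\varepsilon}.$$
If $\varepsilon\le r/2$, for example, the norm conserved by the exact flow never grows by more than the factor $3$, whatever the dimension and the step size.

For splitting methods, the step size itself can replace the angle $\theta$. Consider $\dot x=JHx$ and
$$A(h)=e^{hJH_m}\cdots e^{hJH_1},\qquad H_j\succeq0,\quad H=\sum_jH_j\succ0. \tag{5.1}$$
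This class contains the symplectic Euler and Störmer–Verlet methods, and multiple time-stepping with semidefinite parts [HLW06]. Unlike the analysis in [BCM08], ours needs no reduction to scalar oscillators.

We use the matrix $G_0=\Sigma\operatorname{sign}(\Sigma H)\succ0$. For real systems, $\frac12x^*G_0x$ is the total action, that is, the sum of the energies of the normal modes divided by their frequencies.

**Theorem 5.1.** *For the method (5.1), let $U=\{t\in\mathbb R:A(t)\text{ unstable}\}$. For every $h>0$,*
$$\sup_k\|A(h)^k\|_{G_0}\le\exp\Big(\frac12\int_U\frac{h\,dt}{|t(t-h)|}\Big). \tag{5.2}$$
*If the method is symmetric, that is, $A(-t)=A(t)^{-1}$ for all $t$, then*
$$\sup_k\|A(h)^k\|_{G_0}\le\exp\Big(\int_{U\cap(0,\infty)}\frac{h^2\,dt}{t\,|t^2-h^2|}\Big). \tag{5.3}$$

*Proof.* Let $\operatorname{Im}s>0$. By (1.4), no factor of $A(s)$ increases $[x,x]$. If $[A(s)x,A(s)x]=[x,x]$, then $H_1x=0$, so the first factor fixes $x$. Repeating the argument gives $H_jx=0$ for all $j$, and thus $x=0$. So $A(s)$ is a positive family.

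As $s\to0$, the matrix $(A(s)-I)/(is)$ tends to $\Sigma H$. Since $H\succ0$, the spectral subspaces of $\Sigma H$ for its positive and negative eigenvalues are positive and negative, respectively. They continue to definite invariant subspaces of $A(s)$. Hence $U$ avoids a neighborhood of $0$, and $M(s)\to G_0$ by Lemma 2.1. Letting $s_0\to0$ in (2.2), we find
$$L(s)=\frac1\pi\int_U\frac s{t(t-s)}\,\Xi(t)\,dt.$$
If the integral in (5.2) is finite, dominated convergence for $s=h+iy$ and (2.3) prove (5.2).

For a symmetric method, $A(-\bar s)=\Sigma A(s)^*\Sigma$. Thus $M(-\bar s)=M(s)^*$ and $\Xi(-t)=-\Xi(t)$. The representation becomes
$$L(s)=\frac1\pi\int_{U\cap(0,\infty)}\frac{2s^2}{t(t^2-s^2)}\,\Xi(t)\,dt,$$
and the same argument proves (5.3). ∎

If no step size in $(-h_*,h_*)$ is unstable and $0<h<h_*$, then the two bounds are at most
$$\Big(\frac{h_*+h}{h_*-h}\Big)^{1/2}\qquad\text{and}\qquad\Big(1-\frac{h^2}{h_*^2}\Big)^{-1/2}.$$
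Both are sharp. For $H=I_2$, the symplectic Euler and Störmer–Verlet methods have $h_*=2$. They conserve $x_1^2+x_2^2-hx_1x_2$ and $(1-h^2/4)x_1^2+x_2^2$, respectively. When the eigenvalues are not roots of unity, the orbits are dense on these ellipses and equality holds. Theorem 5.1 also applies beyond the first step-size resonance, where each unstable interval contributes according to its length and position.

### 5.2. Spectral subspaces of self-adjoint operators

Let $T$ be a self-adjoint operator, possibly unbounded, on a separable Hilbert space. Suppose that its spectrum is the union of two nonempty sets $\sigma_\pm$ at distance $\gamma>0$. The sets may interlace arbitrarily. Let $V$ be self-adjoint with $\|V\|<\gamma/2$. Let $P$ be the spectral projector of $T$ for $\sigma_+$, and $Q$ that of $T+V$ for the open $\gamma/2$-neighborhood of $\sigma_+$.

Kostrykin, Makarov and Motovilov [KMM03] asked whether these assumptions imply $\|P-Q\|<1$. The best result known to us [Se18] requires $\|V\|<c\gamma$ with $c=0.4548\ldots$. The case of unitary $A$ in Theorem 4.1 covers the full range.

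**Theorem 5.2.** *Under these assumptions,*
$$\|P-Q\|\le\frac{2\|V\|}{\sqrt{\gamma^2+4\|V\|^2}}<\frac1{\sqrt2}.$$

*Proof.* First let $T$ be a matrix and $V\ne0$. By adding copies of eigenvalues and extending $V$ by zero, we may assume that $P$ and $I-P$ both have rank $d$. We choose orthonormal coordinates in which $2P-I=\Sigma$.

For small $h>0$, the matrix $A_h=e^{ihT}$ is unitary, symplectic and strongly stable, with $G(A_h)=I$. By Lemma 1.1, $r(A_h)=h\gamma/2$. We apply Theorem 4.1 with $Z=ihzV$, where $|z|<R:=\gamma/(2\|V\|)$. This gives holomorphic functions $K_h(z)$ with $\|K_h(z)\|\le|z|/R$ whose graphs are invariant under
$$\frac{e^{ihzV}A_h-I}{ih}=T+zV+O(h).$$
By Montel's theorem, a subsequence converges as $h\to0$ to a holomorphic function $K(z)$ with the same bound. Its graph is invariant under $T+zV$.

For $0\le z\le1$, the eigenvalues of $T+zV$ on this graph vary continuously. They start in $\sigma_+$ and lie within $\|V\|$ of the spectrum of $T$. Hence they stay within $\|V\|$ of $\sigma_+$. Since $Q$ has rank $d$, its range is the graph of $K(1)$. The claim follows from
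$$\|P-Q\|=\frac{\|K(1)\|}{\sqrt{1+\|K(1)\|^2}}.$$

In the general case, let $f$ be a step function, uniformly close to the identity, that maps each of $\sigma_\pm$ into itself. Then $f(T)$ has an orthonormal eigenbasis. If $\Pi$ projects onto finitely many basis vectors, the matrix case applies to $f(T)+\Pi V\Pi$. The spectra of all these operators, and that of $T+V$, lie within $\|V\|$ of $\sigma_+\cup\sigma_-$. Their projectors $Q$ are therefore given by one bounded continuous function of the operator.

Let $\Pi\to I$ strongly, and then let $f$ tend to the identity. The operators converge in the strong resolvent sense, so the projectors converge strongly. The norm bound is preserved in the limit. ∎

The constant $1/\sqrt2$ cannot be lowered. For $0<\phi<\pi/4$, take
$$T=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad T+V=\cos2\phi\begin{pmatrix}\cos2\phi&\sin2\phi\\ \sin2\phi&-\cos2\phi\end{pmatrix}.$$
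Then $\gamma=2$, $\|V\|=\sin2\phi<1$ and $\|P-Q\|=\sin\phi$.
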